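# Design Adaptive Minimax Regression Estimation under Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

We determine how well a regression function can be estimated when the design is arbitrary and the errors are only known to be uncorrelated with bounded variance. For every convex symmetric class of functions, every design and every integrated squared loss, the minimax risk lies between one half and twice a matrix modulus of continuity. Both constants are best possible. With 4 in place of 2 the result holds for every norm, and weighted least squares achieves it. For arbitrary classes we describe all attainable risk functions, exactly for pointwise and uniform losses and up to a factor 4 otherwise. The classical gains of thresholding and of data-driven smoothing disappear in this model, whereas the rate for monotone functions survives. We also find the minimax exponent over Sobolev balls for $\kappa$-wise independent Gaussian errors, for every even $\kappa$.

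*AMS subject classifications:* 62G08, 62C20, 62J05.

*Key words and phrases:* design adaptation, Gauss–Markov conditions, limited independence, minimax risk, modulus of continuity.

## 1. INTRODUCTION

Let $n$ observations $(X_i,Y_i)$ satisfy $Y_i=m(X_i)+\varepsilon_i$ where, with $\mathscr X_n=(X_1,\dots,X_n)$ and $\sigma>0$,

$$\mathbb E[\varepsilon_i\mid\mathscr X_n]=0,\qquad \mathbb E[\varepsilon_i^2\mid\mathscr X_n]\le\sigma^2,\qquad \mathbb E[\varepsilon_i\varepsilon_j\mid\mathscr X_n]=0\quad(i\ne j). \tag{1.1}$$

The $X_i$'s lie in a set $\mathscr X$ and their joint distribution is unrestricted. These are the Gauss–Markov conditions, imposed conditionally on the design.

Guerre (2000) showed that they suffice for nonparametric estimation. For $m$ in the class $C(L)$ of $L$-Lipschitz functions on a metric space, he chose the number of neighbors of a $k$-NN estimate from the design alone. He bounded its conditional mean squared error at $x$ by $2/\hat R_n(x)^2$, with an observable random rate $\hat R_n(x)$, and proved that it is consistent whenever some estimate is.

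That work leads to three questions. What is the smallest risk that the design at hand allows, in particular for global losses? Can nonlinear estimates improve on linear smoothers? Can the responses be used to choose the amount of smoothing when $L$ is unknown? We treat these questions in model (1.1), and answer the first one for every convex symmetric class and every norm.

Minimax theory has mostly been developed for independent Gaussian errors. The risk is then known up to universal constants for linear functionals (Donoho, 1994), for quadratically convex orthosymmetric classes (Donoho *et al.*, 1990), and for convex classes when the loss is the squared error at the design points (Neykov, 2023). We know of no such result for a general class, design and loss. Later work on irregular designs, from Gaïffas (2005) to Zamolodtchikov (2026), also assumes independence.

Less is known under (1.1), where no exponential inequality is available. Juditsky and Nemirovski (2018) allow errors restricted only by their covariance. They show that linear estimates are optimal up to logarithmic factors when the class and the loss are described by quadratic matrix inequalities. The recent debate on removing linearity from the Gauss–Markov theorem (Hansen, 2022; Pötscher and Preinerstorfer, 2022; Lei and Wooldridge, 2022) concerns unbiased estimates, and so does not cover smoothing.

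Our starting point is that, under (1.1), the errors can imitate a randomly chosen regression function. Write $\mathbf f=(f(X_1),\dots,f(X_n))^T$, and let $\xi$ be a symmetric random element of the class $\mathscr F$ with $\mathbb E\boldsymbol\xi\boldsymbol\xi^T\preceq\sigma^2I$. If the errors contain an independent copy of $\boldsymbol\xi$, no procedure can tell which copy is the signal. This suggests the quantity

$$\Omega_n=\sup\{\mathbb E\|\xi\|^2:\ \xi\in\mathscr F,\ \mathbb E\boldsymbol\xi\boldsymbol\xi^T\preceq\sigma^2I\}.$$

Restricting $\xi$ to be deterministic would give the usual squared modulus of continuity. Our main result is that this obstruction is the only one: for any integrated squared loss, the minimax risk $\mathcal R_n$ satisfies

$$\tfrac12\,\Omega_n\le\mathcal R_n\le2\,\Omega_n. \tag{1.2}$$

The proof combines devices from other fields. Noise that copies the signal is the jamming strategy of Blackwell *et al.* (1960) for arbitrarily varying channels. The dual form of $\Omega_n$ is a variant of the domination theorem of Pietsch (1967). The passage to an estimate follows the comparison of radius and diameter in optimal recovery (Micchelli and Rivlin, 1977).

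Section 2 proves (1.2). Section 3 removes convexity and symmetry, and deals with unknown $L$. Section 4 studies linear smoothers and examples, and then measures how much independence the classical rates require. Section 5 concludes, and the remaining proofs are in the appendixes.

## 2. NONASYMPTOTIC BOUNDS FOR THE CONDITIONAL MINIMAX RISK

We argue conditionally on $\mathscr X_n$, so the design is treated as fixed. Let $\mathscr E$ be the set of error distributions satisfying (1.1). We write $|y|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $|y|_A^2=y^TAy$.

The loss is $\|\tilde m-m\|^2$, where $\|\cdot\|$ is any seminorm that is finite on the class $\mathscr F$. It may depend on the design. We call the loss

- *integrated* if $\|f\|^2=\int f^2d\mu$ for some measure $\mu$;
- *uniform* if $\|f\|=\sup_{x\in S}|f(x)|$ for a finite or countable set $S$;
- *pointwise* if $\|f\|=|f(x)|$, a special case of both.

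The risk function of an estimate $\tilde m=\tilde m(Y)$ and the minimax risk are

$$\rho(\tilde m,m)=\sup_{\mathscr E}\mathbb E\|\tilde m(\mathbf m+\varepsilon)-m\|^2,\qquad \mathcal R_n=\inf_{\tilde m}\sup_{m\in\mathscr F}\rho(\tilde m,m).$$

The infimum is over all estimates, linear or not.

**Definition 1.** Let $0\in\mathscr F$. The *matrix modulus* is

$$\Omega_n=\sup\{\mathbb E\|\xi\|^2:\ \mathbb E\boldsymbol\xi\boldsymbol\xi^T\preceq\sigma^2I\}, \tag{2.1}$$

where $\xi$ ranges over random elements of $\mathscr F$ taking finitely many values.

The dual form of the modulus is a bias–variance tradeoff, in which a weighting matrix plays the role of the number of neighbors.

**Lemma 1.** *The modulus $\Omega_n$ is the infimum of $r+\sigma^2\operatorname{tr}A$ over all $r\ge0$ and $A\succeq0$ such that*

$$\|f\|^2\le r+|\mathbf f|_A^2\qquad\text{for all }f\in\mathscr F. \tag{2.2}$$

*The infimum is attained when it is finite.*

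*Proof of Lemma 1.* Taking expectations in (2.2) gives $\Omega_n\le r+\sigma^2\operatorname{tr}A$.

Conversely, assume $\Omega_n<\infty$. For $M\succeq0$, let $\phi(M)$ be the supremum in (2.1) with $M$ in place of $\sigma^2I$. The function $\phi$ is nonnegative and nondecreasing, and it is concave because distributions can be mixed. Being finite at the interior point $\sigma^2I$, it is finite everywhere and has a supergradient $A$ at that point:

$$\phi(M)\le\Omega_n+\operatorname{tr}A(M-\sigma^2I).$$

Monotonicity gives $A\succeq0$. Put $r=\Omega_n-\sigma^2\operatorname{tr}A$. The choice $M=0$ gives $r\ge0$, and $M=\mathbf f\mathbf f^T$ gives (2.2). ∎

**Theorem 1.** *Let $\mathscr F$ be convex with $\mathscr F=-\mathscr F$. For every design and every seminorm,*

$$\tfrac14\,\Omega_n\le\mathcal R_n\le4\,\Omega_n. \tag{2.3}$$

*For every integrated loss,*

$$\tfrac12\,\Omega_n\le\mathcal R_n\le2\,\Omega_n, \tag{2.4}$$

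*and neither constant in (2.4) can be improved.*

*Proof of Theorem 1. Lower bounds.* Let $\xi$ be as in (2.1). After multiplication by an independent random sign, we may assume that $\xi$ is symmetric. Let $K=\mathbb E\boldsymbol\xi\boldsymbol\xi^T$. Take a copy $\xi'$ of $\xi$ and $\zeta\sim\mathcal N(0,\sigma^2I-K)$, all three independent. The error $\varepsilon=\boldsymbol\xi'+\zeta$ has mean 0 and covariance $\sigma^2I$.

Draw $m=\xi$. Then $Y=\boldsymbol\xi+\boldsymbol\xi'+\zeta$, so $(\xi,Y)$ and $(\xi',Y)$ have the same distribution. For any estimate,

$$\mathbb E\|\tilde m-\xi\|^2=\tfrac12\mathbb E\big[\|\tilde m-\xi\|^2+\|\tilde m-\xi'\|^2\big]\ge\tfrac14\mathbb E\|\xi-\xi'\|^2. \tag{2.5}$$

Since $\mathbb E\xi'=0$, Jensen's inequality gives $\mathbb E\|\xi-\xi'\|^2\ge\mathbb E\|\xi\|^2$. For an integrated loss, $\mathbb E\|\xi-\xi'\|^2=2\mathbb E\|\xi\|^2$. Both lower bounds follow.

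*Upper bounds.* Assume $\Omega_n<\infty$ and let $(r,A)$ be optimal in Lemma 1. Applying (2.2) to $(f-g)/2\in\mathscr F$ gives

$$\|f-g\|^2\le4r+|\mathbf f-\mathbf g|_A^2,\qquad f,g\in\mathscr F. \tag{2.6}$$

Let $\hat m$ minimize $|Y-\mathbf f|_A$ over $f\in\mathscr F$. Projection onto a convex set is a contraction, so $|\hat{\mathbf m}-\mathbf m|_A\le|\varepsilon|_A$. Hence

$$\|\hat m-m\|^2\le4r+|\varepsilon|_A^2. \tag{2.7}$$

As $\mathbb E|\varepsilon|_A^2\le\sigma^2\operatorname{tr}A$, this proves (2.3). To ensure existence and measurability, take a sequence in $\mathscr F$ that is dense for $|\cdot|_A$, use its first term within $\eta$ of the projection of $Y$ onto the closure, and let $\eta\to0$.

For an integrated loss we use Kirszbraun's theorem: a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space (Valentine, 1945). In $\mathbb R^n\oplus\ell_2(\mathscr F)$, with $(e_f)$ the canonical basis of $\ell_2(\mathscr F)$, put

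$$z_f=(A^{1/2}\mathbf f,\ \sqrt{2r}\,e_f).$$

By (2.6), the map $z_f\mapsto f\in L^2(\mu)$ is well defined and 1-Lipschitz. Let $\Phi$ be an extension, and put $\check m=\Phi(A^{1/2}Y,0)$. Then

$$\|\check m-m\|^2\le2r+|\varepsilon|_A^2, \tag{2.8}$$

which gives the upper bound in (2.4).

*The constants.* Take $n=1$, the constant functions with values in $[-\sigma,\sigma]$, and a pointwise loss. Then $\Omega_n=\sigma^2$, while $Y_1/2$ has maximal risk $\sigma^2/2$.

Next take $\mathscr X=\{0,\dots,J\}$, $n=1$, $X_1=0$ and $\|f\|^2=\sum_{j\ge1}f(j)^2$. Let $\mathscr F$ consist of the $f$ with $\sum_{j\ge1}|f(j)|\le1$ and $f(0)=b\sum_{j\ge1}f(j)$. Separating the positive and negative values of $f$ gives $\|f\|^2\le\frac12+f(0)^2/(2b^2)$, so $\Omega_n\le\frac12+\sigma^2/(2b^2)$. The $J$ functions $b\mathbb 1_{\{0\}}+\mathbb 1_{\{j\}}$ cannot be distinguished, so $\mathcal R_n\ge1-1/J$. Let $b,J\to\infty$. ∎

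The pair $(r,A)$ is computed from the design without using the responses. Subject to measurability in the design, (2.8) therefore gives $\mathbb E[\|\check m-m\|^2/\Omega_n]\le2$ under every design distribution, whenever $0<\Omega_n<\infty$. This has the form of Theorem 1 of Guerre (2000), with a random rate that is now optimal for each design.

The lower bound holds even if the error distribution is revealed to the statistician. The upper bounds (2.7) and (2.8) hold for every realization of the errors. Only the linearity of $f\mapsto\mathbf f$ was used, so Theorem 1 also covers linear inverse problems and, after a linear transformation of $Y$, errors with any given nonsingular covariance matrix.

## 3. ATTAINABLE RISK FUNCTIONS

Shape constraints lead to classes that are not symmetric. Questions of adaptation concern the whole risk function rather than its maximum. Both are covered by allowing the weighting matrix to depend on the candidate function.

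**Definition 2.** Let $\mathscr F$ be any nonempty class. A family $(Q_m)_{m\in\mathscr F}$ of nonnegative polynomials of degree at most 2 on $\mathbb R^n$ *separates* $\mathscr F$ if

$$\|m-m'\|\le Q_m(y)^{1/2}+Q_{m'}(y)^{1/2}\qquad\text{for all }m,m'\in\mathscr F,\ y\in\mathbb R^n. \tag{3.1}$$

The *cost* of $Q_m$ is $Q_m(\mathbf m)+\sigma^2\operatorname{tr}A_m$, where $y^TA_my$ is the quadratic part of $Q_m$.

**Theorem 2.** *Let $\mathscr F$ be any nonempty class and let $\rho:\mathscr F\to[0,\infty)$. Consider the following statements.*

1. *Some estimate satisfies $\rho(\tilde m,m)\le\rho(m)$ for all $m\in\mathscr F$.*
2. *There is a separating family in which each $Q_m$ has cost at most $\rho(m)$.*

*For pointwise and uniform losses the two statements are equivalent. For any seminorm, Statement 1 implies Statement 2, and Statement 2 implies Statement 1 with $4\rho+\eta$ in place of $\rho$, for every $\eta>0$.*

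*Proof of Theorem 2.* See Appendix A.

The estimate in the last assertion approximately minimizes $Q_m(Y)$ over $m$. Thus every procedure is dominated, up to a factor 4, by a minimum chi-square procedure. Condition (3.1) is convex in the polynomials and involves only pairs of functions.

We apply this to the choice of the number of neighbors when $L$ is unknown. Guerre (2000, Section 5) suggested cross-validation and related methods.

**Corollary 1.** *Let $\mathscr X$ be a metric space, and consider the pointwise loss at $x$. For any design and any estimate $\tilde m$, there is an integer $k$, depending neither on the responses nor on $L$, such that the $k$-NN estimate $m_{k,n}$ satisfies*

$$\sup_{m\in C(L)}\rho(m_{k,n},m)\le20\sup_{m\in C(L)}\rho(\tilde m,m)\qquad\text{for all }L\ge0.$$

*Proof of Corollary 1.* See Appendix A.

For this loss, no data-driven rule can gain more than a constant over a number of neighbors chosen from the design. With independent Gaussian noise, in contrast, pointwise adaptation is possible at a logarithmic price (Lepskii, 1990).

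## 4. EXAMPLES OF CLASSES AND STRONGER INDEPENDENCE

### 4.1. *Linear Smoothers*

Let $\mathcal R_n^{\rm lin}$ be the minimax risk among estimates that are linear in $Y$. The next result is a Gauss–Markov theorem in which the competitors need be neither linear nor unbiased.

**Proposition 1.** *Let $\mathscr F$ be convex and symmetric, and let the design be arbitrary.*

1. *For the pointwise loss at $x$,*
$$\mathcal R_n=\mathcal R_n^{\rm lin}=\sup_{f\in\mathscr F}\frac{\sigma^2f(x)^2}{\sigma^2+|\mathbf f|^2}. \tag{4.1}$$
2. *For any uniform loss, $\mathcal R_n^{\rm lin}\le\Omega_n\le4\mathcal R_n$.*
3. *Suppose that $\|f\|^2=|\mathbf f|^2/n$ and that $\{\mathbf f:f\in\mathscr F\}$ is invariant under sign changes of the coordinates in some orthonormal basis. Then $\mathcal R_n^{\rm lin}\le\Omega_n\le2\mathcal R_n$.*

*Proof of Proposition 1.* See Appendix B.

The second equality in (4.1) is classical (see Donoho, 1994). The first uses a binary least favorable distribution, as in Hodges and Lehmann (1950). Part 3 covers $\ell_1$ balls and convex Besov bodies, where thresholding can improve on all linear estimates by a power of $n$ under independent Gaussian errors (Donoho and Johnstone, 1998).

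For $C(L)$ with $L>0$, put $d_i=\operatorname{dist}(X_i,x)$, assume some $d_i>0$, and let $h$ solve $L^2\sum d_i(h-d_i)_+=\sigma^2$. Weights proportional to $(h-d_i)_+$ give squared bias plus variance at most $\sigma^2h/\sum(h-d_i)_+$. The function $L(h-\operatorname{dist}(\cdot,x))_+$ gives the same value in (4.1). The triangular smoother of Guerre (2000, Section 4.3) is therefore exactly minimax among all estimates, for every design and sample size.

### 4.2. *Lipschitz and Monotone Functions*

Let $S$ be a bounded, finite or countable subset of a metric space. Let $N_n(z,h)$ count the $X_i$'s within distance $h$ of $z$. With $1/0=\infty$, define

$$V_n(h)=\sup_Z\sum_{z\in Z}\frac1{N_n(z,h)},\qquad B_n(S)=\inf\{h>0:L^2h^2\ge\sigma^2V_n(h)\},$$

where $Z$ ranges over finite subsets of $S$ whose points are more than $2h$ apart.

**Proposition 2.** *For $\mathscr F=C(L)$ with $L>0$, the uniform loss on $S$ and any design,*

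$$L^2B_n(S)^2\le\Omega_n\le16L^2B_n(S)^2.$$

*Proof of Proposition 2.* See Appendix B.

For $S=\{x\}$, $LB_n(S)$ equals Guerre's $1/\hat R_n(x)$. For a regular design on $[0,1]^d$ and $S$ dense, the uniform error is of order $n^{-1/(2+2d)}$, against $(\log n/n)^{1/(2+d)}$ for independent Gaussian errors.

**Proposition 3.** *Let the design consist of $n$ distinct real numbers, with $\sigma=1$ and $\|f\|^2=|\mathbf f|^2/n$. Over functions with values in $[-1,1]$ and total variation at most 2, $\mathcal R_n$ is of order $n^{-1/2}$. Over nondecreasing functions with values in $[-1,1]$, $\mathcal R_n\le Cn^{-2/3}$.*

*Proof of Proposition 3.* See Appendix B.

These two classes have metric entropy of the same order, and both have risk of order $n^{-2/3}$ under independent Gaussian errors. Hence entropy does not determine the rate under (1.1).

### 4.3. *Limited Independence*

Variables are *$\kappa$-wise independent* if any $\kappa$ of them are independent. The modulus still governs the risk when the responses are binary and three-wise independent.

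**Theorem 3.** *Let $\mathscr F$ be convex and symmetric, with $|f(X_i)|\le1$ for all $f\in\mathscr F$ and all $i$. Suppose that the $Y_i$'s take the values $\pm1$, have means $m(X_i)$, and are only known to be three-wise independent. For every design and every seminorm, the minimax risk lies between $\Omega_n/64$ and $4\Omega_n$, where $\sigma=1$ in (2.1).*

*Proof of Theorem 3.* See Appendix C.

We finally describe the passage from (1.1) to the classical theory. Let the design be the regular grid of $n=\nu^d$ cell midpoints in $[0,1]^d$. Let $\mathscr F$ be the unit ball of the Sobolev space $W^s_p([0,1]^d)$, with $s$ an integer, $1\le p\le\infty$ and $s>d/p$. For $1\le q\le\infty$, let $\mathcal R_{n,\kappa}$ be the minimax risk for the squared $L_q$ norm when the errors are $\mathcal N(0,\sigma^2)$ and only known to be $\kappa$-wise independent. Put

$$\alpha_1=\frac{s}{2s+d},\qquad\alpha_2=\frac{s-d/p+d/q}{2(s-d/p)+d+2d/\kappa},\qquad\alpha=\min(\alpha_1,\alpha_2).$$

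**Theorem 4.** *Let $\kappa\ge2$ be even. If $\alpha_1\ne\alpha_2$, there are constants $c,C>0$ such that, for all large $n$,*

$$cn^{-\alpha}\le\mathcal R_{n,\kappa}^{1/2}\le Cn^{-\alpha}.$$

*If $\alpha_1=\alpha_2$, the same holds with an additional factor $\log n$ in the upper bound.*

*Proof of Theorem 4.* See Appendix C.

Letting $\kappa\to\infty$ gives the known exponents for independent errors (see Nemirovski, 2000). The exponent $s/(2s+d)$ holds if and only if

$$\frac{2s}{\kappa}+\frac dp\le\frac{2s+d}{q}.$$

For $q=2$, $p<2$ and $\kappa=2$, $\alpha$ is the exponent of the best linear estimate, although every pair of errors is exactly Gaussian and independent. For $q=2$, four-wise independence restores the classical rate for all $s$ and $p$. For $q=\infty$, no finite $\kappa$ does.

## 5. CONCLUSION AND FURTHER COMMENTS

Under the Gauss–Markov conditions, the minimax risk over a convex symmetric class is, up to a small universal factor, the size of the largest random regression function that can pass for noise. The dual problem selects a weighting matrix from the design, and least squares with these weights attains this risk within such a factor. Guerre's principle of tuning an estimate from the design alone thus extends to every such class and every norm.

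Some questions remain. The modulus is the value of a convex program with infinitely many constraints, and we make no claim about its computational cost in general. For independent errors, Theorem 1 gives only an upper bound. We have not determined the logarithmic factor in Theorem 4 when $\alpha_1=\alpha_2$, nor treated odd $\kappa$. It would also be useful to have a counterpart of Theorem 3 for four-wise independent responses.

## APPENDIX A

*Proof of Theorem 2. Statement 1 implies Statement 2.* We use the duality for moment problems (Isii, 1962). Fix $m$ and let $\ell(e)=\|\tilde m(\mathbf m+e)-m\|^2$. On the convex set $\{(b,M):M\succeq bb^T\}$, define

$$\psi(b,M)=\sup\{\mathbb E\ell(\varepsilon):\ \varepsilon\text{ finitely supported},\ \mathbb E\varepsilon=b,\ \mathbb E\varepsilon\varepsilon^T=M\}.$$

This function is nonnegative and concave, and it is at most $\rho(m)$ at the interior point $(0,\sigma^2I)$. It is therefore finite everywhere and has a supergradient $(w,A)$ at that point. Hence

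$$\ell(e)\le\psi(e,ee^T)\le\psi(0,\sigma^2I)+w^Te+e^TAe-\sigma^2\operatorname{tr}A.$$

Define $Q_m(\mathbf m+e)$ as the right-hand side. Then $Q_m\ge0$, and its cost is $\psi(0,\sigma^2I)\le\rho(m)$. Since $\|\tilde m(y)-m\|\le Q_m(y)^{1/2}$ for all $m$ and $y$, the triangle inequality gives (3.1).

*The converses.* A nonnegative quadratic polynomial has $A_m\succeq0$. Under (1.1), $\mathbb EQ_m(\mathbf m+\varepsilon)$ is therefore at most the cost of $Q_m$.

For a uniform or pointwise loss, put

$$\tilde m(y)(x)=\inf_{f\in\mathscr F}\{f(x)+Q_f(y)^{1/2}\},$$

which is upper semicontinuous in $y$. Taking $f=m$ bounds it above by $m(x)+Q_m(y)^{1/2}$, and (3.1) bounds it below by $m(x)-Q_m(y)^{1/2}$. So the loss is at most $Q_m(Y)$.

For a general seminorm, take a sequence in $\mathscr F$ whose polynomials are dense in the family. Let $\tilde m(y)$ be its first term with $Q_{\tilde m}(y)<\inf_fQ_f(y)+\eta/4$. By (3.1), the loss is at most $4Q_m(Y)+\eta$. ∎

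*Proof of Corollary 1.* Let $R(L)=\sup_{m\in C(L)}\rho(\tilde m,m)$ and $v=R(0)\le R(L)$. We may assume $R(L)<\infty$. The class $C(0)$ consists of the constants, so Gaussian errors give $v\ge\sigma^2/n$. Put $k=\lceil\sigma^2/(4v)\rceil\le n$, and let $h$ be the distance from $x$ to its $k$th nearest design point.

Let $f=L(h-\operatorname{dist}(\cdot,x))_+$. At most $k-1$ coordinates of $\mathbf f$ are nonzero, so $v|\mathbf f|^2/\sigma^2\le L^2h^2/4$.

Apply Theorem 2 to the class $\{0,f,-f\}$. Write $Q_0(y)=r+w^Ty+|y|_A^2$, where $r\ge0$ and $r+\sigma^2\operatorname{tr}A\le v$. Replacing $f$ by $-f$ if necessary, assume $w^T\mathbf f\le0$. For $Y\sim\mathcal N(\mathbf f,\sigma^2I)$,

$$\mathbb EQ_0(Y)\le v+|\mathbf f|^2\operatorname{tr}A\le v+L^2h^2/4,\qquad\mathbb EQ_f(Y)\le R(L).$$

Taking expectations in (3.1) gives $Lh\le R(L)^{1/2}+v^{1/2}+Lh/2$, and so $L^2h^2\le16R(L)$. The risk of $m_{k,n}$ over $C(L)$ is at most $L^2h^2+\sigma^2/k\le16R(L)+4v\le20R(L)$. ∎

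## APPENDIX B

*Proof of Proposition 1.* Let $[f]=\inf\{t>0:f\in t\mathscr F\}$, a seminorm on the span of $\mathscr F$. Suppose that $f(x)^2\le r+|\mathbf f|_A^2$ on $\mathscr F$. By homogeneity, $f(x)^2\le r[f]^2+|\mathbf f|_A^2$ on the span. The Hahn–Banach theorem then gives a linear form $\Lambda(f,y)=a(f)+w^Ty$ with

$$\Lambda(f,\mathbf f)=f(x),\qquad\Lambda(f,y)^2\le r[f]^2+|y|_A^2. \tag{B.1}$$

The linear estimate $w^TY$ has error $w^TY-m(x)=\Lambda(-m,\varepsilon)$.

*Part 1.* Let $R$ be the supremum in (4.1). If it is finite, (B.1) holds with $r=R$ and $A=R\sigma^{-2}I$. Evaluating at $(a(m)m,\sigma^2w)$ gives $a(m)^2+\sigma^2|w|^2\le R$ for $m\in\mathscr F$. Hence $\mathcal R_n^{\rm lin}\le R$.

Conversely, fix $f\in\mathscr F$ and write $\mathbf f=\tau u$ with $|u|=1$ and $\tau\geq0$. Under $m=\pm f$, let

$$Y=(\tau^2+\sigma^2)^{1/2}\,Tu+\sigma(I-uu^T)G,$$

where $G$ is a standard Gaussian vector and $T$ is an independent sign with mean $\pm\tau(\tau^2+\sigma^2)^{-1/2}$. Then $Y$ has mean $\pm\mathbf f$ and covariance $\sigma^2I$. The Bayes risk under the uniform prior on $\pm f$ is $f(x)^2\sigma^2/(\sigma^2+\tau^2)$. Hence $\mathcal R_n\ge R$.

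*Part 2.* We may assume $\Omega_n<\infty$. Apply (B.1) at each $x\in S$ with the optimal pair of Lemma 1. The squared error is at most $r+|\varepsilon|_A^2$ at all these points simultaneously, so $\mathcal R_n^{\rm lin}\le\Omega_n$. Theorem 1 gives the second inequality.

*Part 3.* Drop the factor $1/n$, work in the given basis, and let $(r,A)$ be optimal. Averaging (2.2) over sign changes gives $\sum(1-A_{ii})\theta_i^2\le r$ for every vector $\theta$ of the class. By convexity and sign invariance, setting coordinates to zero preserves the class. With $c_i=\min(1,A_{ii})$, we get $\sum(1-c_i)\theta_i^2\le r$. The estimate $(c_iY_i)_i$ has risk at most

$$\sum(1-c_i)^2\theta_i^2+\sigma^2\sum c_i^2\le r+\sigma^2\operatorname{tr}A=\Omega_n.$$

Theorem 1 again gives the second inequality. ∎

*Proof of Proposition 2.* The function $V_n$ is nonincreasing. If $h<B_n(S)$, some separated set $Z$ carries a probability vector with $p_z\le\sigma^2/(L^2h^2N_n(z,h))$. The functions $f_z=L(h-\operatorname{dist}(\cdot,z))_+$ have disjoint supports, and $p_z|\mathbf f_z|^2\le\sigma^2$. Taking $\xi=f_z$ with probability $p_z$ gives $\Omega_n\ge L^2h^2$.

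If $h>B_n(S)$, then $V_n(h)$ is finite, so separated sets have at most $n$ points. Take a maximal one, $Z$. Let $\bar f_z$ be the average of $f$ over the design points within $h$ of $z$. Each $x\in S$ is within $2h$ of some $z\in Z$, and then $|f(x)|\le3Lh+|\bar f_z|$. Therefore

$$\|f\|^2\le12L^2h^2+4\sum_{z\in Z}\bar f_z^2.$$

Lemma 1 gives $\Omega_n\le12L^2h^2+4\sigma^2V_n(h)\le16L^2h^2$. ∎

*Proof of Proposition 3.* Let $\ell=\lfloor\sqrt n\rfloor$. Choose $\ell$ disjoint intervals with $\ell$ design points each, and let $\xi$ be the indicator of one of them, drawn uniformly. Then $\mathbb E\boldsymbol\xi\boldsymbol\xi^T\preceq I$, so Theorem 1 gives $\mathcal R_n\ge\ell/(2n)$ for the first class. Averaging over consecutive blocks of $\ell$ points has risk at most $(4\ell+\lceil n/\ell\rceil)/n$.

For the second class we restrict the max–min formula of isotonic regression to dyadic lengths and argue as in Zhang (2002). Order the design and put $\theta_i=m(X_i)$. Define

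$$\hat\theta_i=\max_a\min_b\bar Y[i-2^a+1,\ i+2^b-1],$$

where the bar denotes an average and the integers $a,b\ge0$ keep the interval inside $[1,n]$. If $\ell$ is a power of 2 and $[i-\ell+1,i+\ell-1]\subset[1,n]$, then

$$\hat\theta_i\le\theta_{i+\ell-1}+\max_a\big|\bar\varepsilon[i-2^a+1,\ i+\ell-1]\big|.$$

Split each interval into $[i,i+\ell-1]$ and blocks of lengths $1,2,4,\dots$ to its left. The $L^2$ norm of the maximum is at most

$$\ell^{-1/2}+\sum_{j\ge0}\frac{2^{j/2}}{\max(\ell,2^j)}\le C\ell^{-1/2}.$$

A symmetric lower bound holds with $\theta_{i-\ell+1}$.

Let $\ell_i$ be the largest such $\ell$ with $\theta_{i+\ell-1}-\theta_{i-\ell+1}\le\ell^{-1/2}$. Then $\mathbb E(\hat\theta_i-\theta_i)^2\le C/\ell_i$. If $\ell_i=\ell$, one of the two requirements fails for $2\ell$. Since $\theta_n-\theta_1\le2$, this happens for at most $4\ell+8\ell\sqrt{2\ell}$ indices. Summing over powers of 2,

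$$\sum_i1/\ell_i\le C\sum_\ell\min(n,\ell^{3/2})/\ell\le Cn^{1/3}.\qquad∎$$

## APPENDIX C

*Proof of Theorem 3.* The errors satisfy (1.1) with $\sigma=1$, which gives the upper bound. For the lower bound, take $\xi$, $\xi'$ and $K\preceq I$ as in the proof of Theorem 1. We replace $\zeta$ by a bounded vector, using the sine device of Krivine (1979).

Entrywise powers of $K$ have operator norm at most 1. The matrix with entries $\sin(\pi K_{ij}/8)$ therefore has norm at most $\sinh(\pi/8)<1$, and its diagonal is nonnegative. Hence the matrix with unit diagonal and off-diagonal entries $-\sin(\pi K_{ij}/8)$ is positive semidefinite. Let $G$ be a centered Gaussian vector with this covariance, independent of $(\xi,\xi')$, and put $W_i=\frac12\operatorname{sign}G_i$. The arcsine formula gives $\mathbb EW_iW_j=-K_{ij}/16$ for $i\ne j$.

The vector $U=\boldsymbol\xi'/4+W$ is symmetric and has uncorrelated coordinates. Put $m=\xi/4$. Given $(\xi,\xi',W)$, draw independent signs $Y_i$ with means $m(X_i)+U_i\in[-1,1]$. For any set $T$ of one, two or three indices,

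$$\mathbb E\Big[\prod_{i\in T}(Y_i-m(X_i))\,\Big|\,\xi\Big]=\mathbb E\prod_{i\in T}U_i=0.$$

For binary variables, this means that the $Y_i$'s are three-wise independent given $\xi$, with the required means. The construction is symmetric in $\xi$ and $\xi'$. Applying (2.5) to $\xi/4$ gives the lower bound $\mathbb E\|\xi\|^2/64$. ∎

The next lemma shows that $\kappa$-wise independent Gaussian errors can imitate a signal with a probability that is only polynomially small in its norm. Its second step adapts the duality argument used by O'Donnell and Zhao (2018) for uniform bits.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $v\in\mathbb R^M$ with $\max|v_i|\le c_0/\sqrt{\log(2M)}$. There is a distribution $P^*$ on $\mathbb R^M$ with $\kappa$-wise independent $\mathcal N(0,1)$ coordinates, and a set $H$ of $\mathcal N(v,I)$-probability at least $3/4$, such that*

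$$P^*\ge(6+36|v|)^{-\kappa}\,\mathbb 1_H\cdot\mathcal N(v,I).$$

*Proof of Lemma 2. Reduction to signs.* Put $W=y-v/2$. The magnitudes $(|W_i|)$ have the same distribution under $\mathcal N(0,I)$ and $\mathcal N(v,I)$. Given the magnitudes, the signs of the $W_i$'s are independent, with means $-\beta_i$ and $\beta_i$ respectively, where $\beta_i=\tanh(v_i|W_i|/2)$. Call these conditional distributions $P^-$ and $P^+$.

Let $H=\{\max|\beta_i|\le1/2,\ |\beta|\le2|v|\}$. For small $c_0$, the first condition fails with probability at most $1/8$ by the Gaussian tail bound. The same holds for the second, since $\mathbb E|\beta|^2\le|v|^2/2$.

*Modification of the signs.* Fix magnitudes in $H$. Let $g$ be a polynomial of degree at most $\kappa$ in the signs $b_i$, and take norms under $P^-$. Products of distinct variables $\chi_i=(b_i+\beta_i)/(1-\beta_i^2)^{1/2}$ form an orthonormal basis, and $|\mathbb E^+\chi_i|\le3|\beta_i|$. The Cauchy–Schwarz inequality gives

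$$|\mathbb E^+g|\le(1+3|\beta|)^\kappa\|g\|_2.$$

When independent signs take each value with probability at least $1/4$, hypercontractivity gives $\|g\|_4\le6^{\kappa/2}\|g\|_2$ (O'Donnell, 2014, Chapter 10). By Hölder's inequality, $\|g\|_2\le6^\kappa\|g\|_1$. Thus $|\mathbb E^+g|\le B\|g\|_1$ with $B=(6+36|v|)^\kappa$.

By the Hahn–Banach theorem, there is a function $w$ of the signs, bounded by $B$, such that $\mathbb E^-[wg]=\mathbb E^+g$ for all these $g$. Choosing the one of least Euclidean norm makes it a Borel function of $\beta$. The measure

$$(1-w/B)P^-+P^+/B$$

is nonnegative and dominates $P^+/B$. It integrates every such $g$ as $P^-$ does, so it is a probability measure with the same $\kappa$-dimensional marginals as $P^-$.

To define $P^*$, draw the magnitudes from their common distribution. Then draw the signs from this measure on $H$, and from $P^-$ outside $H$. ∎

*Proof of Theorem 4.* Constants may depend on $s,p,q,d,\kappa$ and $\sigma$.

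*Lower bound.* The bound $cn^{-\alpha_1}$ is classical for independent Gaussian errors, already for a ball of $W^s_\infty$ and the $L_1$ norm (Nemirovski, 2000). We prove the bound $cn^{-\alpha_2}$.

Partition $[0,1]^d$ into $N=J^d$ equal cubes $I$, with

$$J=\big\lceil n^{1/(2(s-d/p)+d+2d/\kappa)}\big\rceil.$$

For large $n$ we have $J\le\nu$. Let $f_I$ be a fixed smooth bump rescaled to the interior of $I$, with height $a=c_1J^{-(s-d/p)}$. For small $c_1$, $f_I\in\mathscr F$. The functions $0$ and $f_I$ are at mutual $L_q$ distances at least $\delta=c\,aJ^{-d/q}$, which is of order $n^{-\alpha_2}$. Moreover

$$|\mathbf f_I|^2\le Ca^2nJ^{-d}\le Cc_1^2N^{2/\kappa}.$$

Since $a$ decreases as a power of $n$, Lemma 2 applies in each cube to $v=\mathbf f_I/\sigma$. For small $c_1$ and large $n$, the factor in the lemma is at least $1/N$. Let $P_I^*$ and $H_I$ be the resulting distribution and set, rescaled by $\sigma$.

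Under $m=0$, let $Y$ have distribution $P_0=\bigotimes_IP_I^*$. Under $m=f_I$, let it have the distribution $P_I$ obtained by replacing the factor $P_I^*$ with independent Gaussian observations of $f_I$. All these distributions have $\kappa$-wise independent $\mathcal N(0,\sigma^2)$ errors, and $P_0\ge N^{-1}\mathbb 1_{H_I}P_I$.

Suppose that an estimate has maximal risk at most $\delta^2/16$. The events $E_I=\{\|\tilde m-f_I\|_q<\delta/2\}$ are disjoint. Markov's inequality gives $P_I(E_I)\ge3/4$ and $P_0(\bigcup E_I)\le1/4$. But

$$P_0\Big(\bigcup_IE_I\Big)\ge\frac1N\sum_IP_I(E_I\cap H_I)\ge\frac12,$$

a contradiction.

*Upper bound.* Let $j^*$ be the largest integer with $\nu2^{-j^*}\ge s$. For $0\le j\le j^*$, let $\mathscr V_j$ be the space of functions that are polynomials of degree less than $s$ on each half-open dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the least squares fit from the grid onto $\mathscr V_j$. Put $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$.

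Each cube has at least $s$ equispaced grid points per side. By Lagrange interpolation, the supremum of such a polynomial on the cube is at most $C$ times its root mean square over the grid points in the cube. Consequently $\Pi_jy(x)=w(x)^Ty$, with $|w(x)|^2\le C2^{jd}/n$ and $\sum_i|w_i(x)|\le C$. The $\kappa$th moment of a linear form in the errors is the same as under full independence, so

$$\big(\mathbb E\|D_j\varepsilon\|_\kappa^\kappa\big)^{1/\kappa}\le C(2^{jd}/n)^{1/2}. \tag{C.1}$$

Since $s>d/p$, on each cube $I$ of side $2^{-j}$ some polynomial of degree less than $s$ approximates $m$ uniformly within $C2^{-j(s-d/p)}|m|_{W^s_p(I)}$ (Brenner and Scott, 2008, Section 4.3). The operator $\Pi_j$ reproduces these polynomials and is bounded in the supremum norm on each cube. Summing over cubes gives

$$\|m-\Pi_j\mathbf m\|_u\le C2^{-js+jd(1/p-1/u)_+},\qquad1\le u\le\infty. \tag{C.2}$$

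In particular $\|D_j\mathbf m\|_p\le C_02^{-js}$ for a constant $C_0$.

Let $\hat g_j$ minimize $\|D_jY-g\|_\kappa$ over the $g\in\mathscr V_j$ with $\|g\|_p\le C_02^{-js}$, and put $\hat m=\sum_{j\le j^*}\hat g_j$. The error $e_j=\hat g_j-D_j\mathbf m$ satisfies

$$\|e_j\|_p\le2C_02^{-js},\qquad\|e_j\|_\kappa\le2\|D_j\varepsilon\|_\kappa.$$

For $\theta\in[0,1]$, put $1/u=\theta/\kappa+(1-\theta)/p$. Equivalence of norms for polynomials and Hölder's inequality give

$$\|e_j\|_q\le C2^{jd(1/u-1/q)_+}\|e_j\|_\kappa^\theta\,\|e_j\|_p^{1-\theta}.$$

By (C.1), and since $2\theta\le\kappa$,

$$\big(\mathbb E\|e_j\|_q^2\big)^{1/2}\le Cn^{-\theta/2}2^{j\gamma(\theta)}, \tag{C.3}$$

where

$$\gamma(\theta)=\max\Big\{\big(s+\tfrac d2\big)(\theta-2\alpha_1),\ \big(s-\tfrac dp+\tfrac d2+\tfrac d\kappa\big)(\theta-2\alpha_2)\Big\}.$$

The function $\gamma$ vanishes at $2\alpha\in(0,1)$. Each level therefore contributes at most $Cn^{-\alpha}$, and all levels together at most $Cn^{-\alpha}\log n$.

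If $\alpha_1\ne\alpha_2$, then $\gamma$ is affine near $2\alpha$, with some slope $\lambda>0$. Taking $\theta=2\alpha\pm\eta$ in (C.3), for a small fixed $\eta>0$, bounds the contribution of level $j$ by

$$Cn^{-\alpha}\min\big(2^{j\lambda}/\sqrt n,\ \sqrt n/2^{j\lambda}\big)^\eta.$$

These bounds sum to at most $Cn^{-\alpha}$.

Finally, both slopes of $\gamma$ exceed $d/2$, so $\gamma(0)\le-\alpha d$. By (C.2), the remaining term satisfies $\|m-\Pi_{j^*}\mathbf m\|_q\le C2^{j^*\gamma(0)}\le Cn^{-\alpha}$. ∎
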